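# LEARNABILITY AND THE NUMBER OF VARIABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Frandsen proved that concepts axiomatised by finitely many unit clauses are learnable. His pupil consults an oracle about non-ground formulae, and his bound on the number of examples grows with their length. We ask what happens when a clause is measured only by the number of variables it quantifies.

Sets of $d$ unit clauses with at most $k\ge4$ variables each turn out to have VC dimension $\Theta(dk\log 2d)$, with no restriction on size, depth or repetition of variables. The oracle can be reduced to classifying random examples, at the price of a factor $(2k)^{O(k)}$ in an otherwise polynomial running time. The pupil need not know $k$ or $d$. If $k$ is known, an almost optimal number of examples suffices, and the degree of the polynomial is still independent of $k$.

## 1. Introduction

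Frandsen [11] carried Valiant's model [23] over to predicate logic. His objects are ground atoms, and his concepts consist of the instances of $d$ atoms. He reaches error $1/h$ from $O(h(dl+\log h))$ examples of size at most $l$. The method is to form least general generalisations [19, 20] and submit them to an inclusion oracle. The factor $l$ is Reynolds' bound on the length of a chain of generalisations. Frandsen also regrets that Valiant's learner for $k$-CNF must be told $k$.

A unit clause $\forall x_1\ldots x_k\,a$ has a parameter $k$ of its own. This leads to our question:

*Does the number of quantified variables govern the cost of learning unit clauses?*

There are reasons to expect a negative answer. Atoms with one variable already form arbitrarily long chains, and the least general generalisation of two instances of $P(x)$ may have any number of variables. For patterns over strings the answer is indeed negative. The pattern $x^n$ covers $a^j$ exactly when $n$ divides $j$, so one variable gives infinite VC dimension (see [17]). For atoms we show that the answer is positive.

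We recall the closest later work; Table 1 compares the algorithms. Arimura, Ishizaka and Shinohara [2] replace the inclusion oracle by membership queries on atoms that the pupil constructs. Goldman and Kwek [12] avoid queries when $d$ is constant. Arias and Khardon [1] estimate the VC dimension of Horn expressions from the numbers of clauses, literals and distinct terms. For unit clauses we replace distinct terms by distinct variables, and we know of no earlier bound in $d$ and $k$ alone.

Kearns and Pitt [15] learn a $k$-variable string pattern for constant $k$, under assumptions on the distribution. Brand, Ganian and Simonov [5] study learning in time $f(k)$ times a fixed polynomial. They show under standard assumptions that $k$-CNF has no such learner with hypotheses in $k$-CNF. Theorem 3 gives one for unit clauses with $k$ variables.

Several techniques are borrowed. Lemma 1 is the count of important separators due to Marx [16] and Chen, Liu and Lu [6]. Cuts in graphs of subterms occur in [21], and VC bounds for the cuts of a fixed graph in [10]. In our case the graph changes with the examples, and Lemma 2 deals with that. The logarithmic factor in our lower bound adapts constructions from [18, 7]. Algorithm 1 draws on range trees [3] and heavy paths [22].

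**TABLE 1**

| | Frandsen | Arimura et al. | Goldman, Kwek | This paper |
|---|---|---|---|---|
| Queries beyond classified examples | inclusion | membership | none | none |
| Example bound independent of $l$ | | | | x |
| Time is polynomial for | all $d,k$ | all $d,k$ | constant $d$ | all $d$, if $k^k\le(dhl)^{O(1)}$ |

## 2. Learnability from few examples

We first fix the notation. We then translate generalisations into cuts of a graph and use the cuts to count concepts.

In the proofs, predicate symbols are treated as function symbols, so atoms are terms. We write $v(t)$ for the number of distinct variables of $t$, and $t|p$ for its subterm at position $p$. A term $t$ *covers* its ground instances, and it covers a set if it covers each member. In this section terms that differ by a renaming of variables are identified.

For $d,k\ge1$, let $C(d,k)$ be the class of concepts given by at most $d$ atoms with at most $k$ variables each. A class *shatters* a set $S$ if every subset of $S$ is the intersection of $S$ with a concept. The VC dimension $V(d,k)$ is the supremum of the sizes of the sets shattered by $C(d,k)$.

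Let $B$ be a finite nonempty set of ground terms. A term $t$ is **tight** for $B$ if it covers $B$ and every other instance of $t$ covering $B$ has more variables than $t$. Only finitely many terms cover $B$. Hence every $t$ covering $B$ has an instance that is tight for $B$ and has at most $v(t)$ variables.

**The graph of $B$.** A *column* is a map from $B$ to ground terms. The *root* is the column $r\mapsto r$. If all values of a column $c$ have the same head symbol $f$, we write $c=f(c_1,\ldots,c_n)$ and call the columns $c_i$ its *arguments*. The *vertices* are the non-constant columns obtained from the root by taking arguments zero or more times. A vertex is *inner* if its values have a common head symbol. The number of vertices is at most the size of any member of $B$.

For a set $W$ of inner vertices, let $\partial W$ consist of the vertices outside $W$ that are either the root or an argument of a member of $W$. We have $|\partial W|=|W\cup\partial W|-|W|$. The set $W\cup\partial W$ is the union of a fixed set and one set for each member of $W$. Therefore

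$$|\partial(W\cup W')|+|\partial(W\cap W')|\le|\partial W|+|\partial W'|.\tag{1}$$

In a family closed under union and intersection, the sets that minimise $|\partial W|$ are thus also closed under union and intersection.

Define $E_W(c)$ to be the value of $c$ if $c$ is constant, the term $f(E_W(c_1),\ldots,E_W(c_n))$ if $c=f(c_1,\ldots,c_n)\in W$, and a variable $x_c$ otherwise. Put $t_W=E_W(\text{root})$. This term covers $B$.

Conversely, let $t$ cover $B$. The subterm $u=t|p$ has the column $[u]:r\mapsto r|p$, which is the same for all occurrences of $u$. Let $W(t)$ be the set of non-constant columns of non-variable subterms of $t$. We use three facts.

**(A)** $v(t_W)\le|\partial W|$. If $W\subseteq W'$, then $t_{W'}$ is an instance of $t_W$, and the two are equal if $W'\cap\partial W=\emptyset$.

Indeed, the variables of $t_W$ are among the $x_c$ with $c\in\partial W$, and the required substitution is $x_c\mapsto E_{W'}(c)$.

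**(B)** $|\partial W(t)|\le v(t)$, and $t_{W(t)}$ is an instance of $t$. If $|\partial W(t)|=v(t)$, then $t=t_{W(t)}$ and every $x_c$ with $c\in\partial W(t)$ occurs in it.

Indeed, each member of $\partial W(t)$ is the column of a subterm, and that subterm must be a variable. By induction, the substitution $x\mapsto E_{W(t)}([x])$ carries each subterm $u$ to $E_{W(t)}([u])$. In the case of equality, $x\mapsto[x]$ is a bijection onto $\partial W(t)$, so the substitution is a renaming.

**(C)** If an instance $s$ of $t$ covers $B$, then $W(s)\supseteq W(t)$.

Indeed, a non-variable position of $t$ is a non-variable position of $s$.

**Lemma 1:** At most $4^k$ terms with at most $k$ variables are tight for $B$. A list of at most $4^k$ terms containing them can be computed in time $4^k$ times a polynomial in $k$ and the total size of $B$.

**Proof:** Let $t$ be such a term. Choose $W\supseteq W(t)$ maximal subject to $|\partial W|\le v(t)$. By (A), (B) and tightness, $t_W=t$. We identify $t$ by at most $2k$ questions about $W$.

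We maintain sets $X\subseteq W$ and $Z\subseteq\partial W$, both initially empty. Call a set of inner vertices *feasible* if it contains $X$ and avoids $Z$. Let $\lambda$ be the least boundary size of a feasible set, and let $M$ be the largest feasible set attaining it. Since $W\cap M$ is feasible, (1) gives $|\partial(W\cup M)|\le|\partial W|$. Hence $M\subseteq W$.

If $\partial M\subseteq Z$, then $t=t_W=t_M$ by (A), and we stop. Otherwise take the first $z\in\partial M\setminus Z$ in a fixed order and ask whether $z\in W$.

i) If the answer is no, then $z\in\partial W$, and we add $z$ to $Z$. This happens at most $k$ times.

ii) If it is yes, we put $X:=M\cup\{z\}$. This strictly increases $\lambda$, because $M$ was the largest minimiser. Since $\lambda$ never decreases and $\lambda\le|\partial W|\le k$, this also happens at most $k$ times.

To list the candidates, try all answer strings of length $2k$. The set $M$ is found in polynomial time by submodular minimisation [13]. q.e.d.

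**Lemma 2:** If $t$ is tight for $A$, then it is tight for a subset of $A$ with at most $2v(t)+1$ members.

**Proof:** Put $v=v(t)$. For nonempty $B\subseteq A$, let $\lambda(B)\le v$ be the least number of variables in an instance of $t$ covering $B$. By (A)–(C), in the graph of $B$,

$$\lambda(B)=\min\{|\partial W| : W\supseteq W(t)\}.$$

Call the minimisers *optimal*. Facts (B) and (C) also give:

(\*) If an instance $s$ of $t$ covers $B$ and has $\lambda(B)$ variables, then $W(s)$ is optimal and $s=t_{W(s)}$.

We first make $\lambda(B)$ equal to $v$. Start with a singleton $B$. While $\lambda(B)<v$, let $W_0$ be the least optimal set. The term $t_{W_0}$ is an instance of $t$ with fewer than $v$ variables, so it misses some $r\in A$. By (\*) and (A), every instance of $t$ that covers $B$ with $\lambda(B)$ variables is an instance of $t_{W_0}$, and misses $r$ too. Adding $r$ therefore increases $\lambda(B)$. We arrive at a set $B_0$ with $|B_0|\le v+1$ and $\lambda(B_0)=v$.

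From now on we work in the graph of $B_0$. By (\*), $t=t_{W(t)}$ and $|\partial W(t)|=v$. For each $z\in\partial W(t)$ that belongs to some optimal set, let $W_z$ be the least optimal set containing $z$. The term $t_{W_z}$ has at most $v$ variables. It is a proper instance of $t$, since $x_z$ has been replaced by a non-variable term. So it misses some $r_z\in A$. Add these at most $v$ objects to $B_0$.

Suppose that an instance $s\ne t$ of $t$ with $v(s)\le v$ covers the enlarged set. By (\*), $W(s)$ is optimal and $s=t_{W(s)}$. By (A), $W(s)$ contains some $z\in\partial W(t)$, and hence it contains $W_z$. Then $s$ is an instance of $t_{W_z}$ and misses $r_z$, a contradiction. q.e.d.

We can now answer the statistical half of the question.

**Theorem 1:** Over every signature,

$$V(d,k)<(2k+1)\,d\,(5+2\log_2 d).$$

If the signature has a unary predicate, a binary function symbol and a constant, then

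$$V(d,k)\ge\max\{dk,\ \lfloor k/4\rfloor\, n\,2^{n-1}\},\qquad n=\lfloor\log_2 d\rfloor.$$

In particular $k\le V(1,k)\le10k+4$, and $V(d,k)=\Theta(dk\log2d)$ for $k\ge4$.

**Proof:** Put $\kappa=2k+1$, and let $S$ contain $m\ge\kappa$ objects. Suppose that an atom with at most $k$ variables covers exactly the nonempty subset $A$ of $S$. It has an instance with at most $k$ variables that is tight for $A$, and this instance also covers exactly $A$ within $S$. By the two lemmas, the number of subsets obtained from single atoms, together with the empty set, is at most

$$4^k\sum_{i\le\kappa}\binom mi\le(2em/\kappa)^\kappa.$$

If $C(d,k)$ shatters $S$ and $m=x\kappa d$, it follows that $2^x\le2exd$. This fails at $x=5+2\log_2d$, and $2^x/x$ increases from there on. The upper bound follows.

For the lower bounds we use tuples, a constant $0$, a unary symbol $s$ and predicates $P_j$. All of these can be coded in the stated signature.

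Take the $dk$ objects $P_j(0,\ldots,s(0),\ldots,0)$, where $j\le d$ and $s(0)$ stands in one of $k$ places. Any subset is obtained by giving the $j$-th clause distinct variables in the wanted places and $0$ elsewhere.

Now let $n\ge1$. A *test* is a pair $(i,u)$ with $1\le i\le n$ and $u\in\{0,1\}^{n-1}$. A bit string $w_1\ldots w_{2n}$ *passes* it if $w_i\ldots w_{i+n}=0u1$. Given a set $X$ of tests, extend each of the $2^n$ seeds $w_1\ldots w_n$ by the rule

$$w_{i+n}=w_i\oplus\mathbf 1\big[(i,\,w_{i+1}\ldots w_{i+n-1})\in X\big].$$

Each step permutes the windows of length $n$. For a given test $(i,u)$, exactly one of the strings therefore has $w_i\ldots w_{i+n-1}=0u$, and it passes if and only if $(i,u)\in X$. Together the strings pass exactly the tests in $X$.

Let $\alpha$ and $\beta$ have the binary digits $w_n\ldots w_1$ and $w_{n+1}\ldots w_{2n}$. A test prescribes leading digits of both numbers, so it has the form $a\le\alpha\le a'$, $b\le\beta\le b'$. With $M=2^n$ this reads, coordinatewise,

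$$(\alpha,\,M-\alpha,\,\beta,\,M-\beta)\le(a',\,M-a,\,b',\,M-b).$$

Now $s^j(x)$ covers $s^{j'}(0)$ exactly when $j\le j'$. Code the left side by four terms with distinct variables, and the right side by four ground terms. Then sets of $2^n$ clauses shatter the $n2^{n-1}$ tests.

Finally use $\lfloor k/4\rfloor$ blocks of four arguments. An object carries a test in one block and $s^M(0)$ in all other places. Given a set $X$ for each block, the clause for a seed carries in each block the corresponding extension of that seed. These clauses cover exactly the chosen objects. q.e.d.

If time is disregarded, a class of VC dimension $V\ge2$ is learned with error and failure probability $1/h$, for large $h$, from $\Theta(h(V+\log h))$ classified examples and no fewer [9, 14]. For $C(d,k)$ with $k\ge4$, the optimal number over arbitrary distributions is therefore $\Theta(h(dk\log2d+\log h))$. No assumption on the size of typical objects is needed.

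## 3. Learnability without inclusion queries

The lemmas suggest an algorithm: try all sets of $2k+1$ positive examples. This puts $k$ in the exponent of the sample size. We avoid that by computing a much shorter list, from which every atom can be pieced together.

**Theorem 2:** Let $S$ be a nonempty set of $m$ ground terms with $N$ symbols in all, and let $k\ge1$. In $(2k)^{O(k)}N^{O(1)}$ steps one can list terms, each with at most $k$ variables, that have the following property. For every $t$ with $v(t)\le k$, the members of $S$ covered by $t$ are covered by at most

$$\big(e(1+\ln m)\big)^{2k}$$

listed terms, all of them instances of $t$.

We describe the algorithm before proving the theorem.

The *weight* of a position $p$ is the sum of the sizes of $r|p$ over those $r\in S$ that have this position. Order the children of each position by non-decreasing weight, breaking ties by index. Order all positions by the resulting depth-first preorder. If $q$ is a position of a term $u$, a *fork* of $q$ is a proper prefix $p$ of $q$ at which the path to $q$ does not enter the last child of $p$ in $u$. The weight at least halves at each fork. If $u$ covers a member of $S$, then $q$ therefore has at most $\log_2N$ forks.

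The algorithm keeps a set $A\subseteq S$, a counter $b$, and a set $Y\subseteq\{y_{b+1},\ldots,y_k\}$ of *marked* variables. Each $y\in Y$ is attached to a position present in all $r\in A$, and $y(r)$ denotes the subterm of $r$ at that position. A term $u$ **fits** $r$ if $r=u\theta$ for a substitution $\theta$ with $y\theta=y(r)$ for all $y\in Y$. A *hole* is a new unmarked variable that occurs once.

**Algorithm 1:** call split$(S,\emptyset,k)$.

```
procedure split(A, Y, b)
begin
    if A is empty then return
    u := a hole;  A' := A
    while u has a hole do
        q := the position of the first hole;  A_q := A'
        if for some y in Y, r|q = y(r) for at least |A|/(2k) members r of A'
            then put y at q
        else if some f is the head of r|q for more than |A|/2 members r of A'
            then put f(hole, ..., hole) at q
        else leave the loop
        A' := {r in A : u fits r}

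    (S1) split(A \ A', Y, b)
    (M1) for y in Y do split(A', Y \ {y}, b)

    if u has no hole then output u
    else
        (S2) for each head symbol f found at q in A' do
                 split({r in A' : r|q has head f}, Y, b)
        (S3) for y in Y and each prefix p of q, including q, do
                 split({r in A_p : r|p = y(r)}, Y, b)
        (M2) if b > 0 then for p = q and for each fork p of q do
                 attach y_b to p;  split(A', Y ∪ {y_b}, b-1)
end
```

The S-calls shrink the set, and the M-calls change the marks.

**Proof of Theorem 2:** We establish a) the time bound and b) the covering property.

**a)** Consider a call with $A\ne\emptyset$, and put $a=|A'|/|A|$ after the loop. The two thresholds ensure $a\ge1/(2k)$.

The set in (S1) has relative size $1-a$. The sets in (S2) partition $A'$, and each has relative size at most $1/2$. Each set in (S3) has relative size below $1/(2k)$, because no marked variable was put at $p$. For fixed $y$ the sets in (S3) are disjoint, because the subterms of $r$ along a path have different sizes. So their relative sizes sum to at most $k$. The cubes of the relative sizes in all S-calls thus sum to at most

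$$(1-a)+\frac a4+\frac1{4k}\le1.\tag{2}$$

Each S-call multiplies $|A|$ by at most $1-1/(2k)$, and so lowers $2k\ln|A|$ by at least 1. A chain of nested nonempty calls therefore contains at most $L=\lfloor2k\ln m\rfloor$ S-calls. It contains at most $2k$ M-calls, since each of $y_1,\ldots,y_k$ is added and removed at most once. Hence at most $(2k+1)(L+1)^{2k+1}$ words over $\{\mathrm S,\mathrm M\}$ describe such chains.

A call makes at most $Q=k+1+\log_2N$ M-calls. By (2), the sum of $|A|^3$ over the calls reached by a given word is at most $Q^{2k}m^3$. The number of nonempty calls is therefore at most

$$(2k+1)(L+1)^{2k+1}Q^{2k}m^3.$$

Each does polynomial work. Since $(\ln N)^k\le k!\,N$, the time bound follows.

**b)** A *task* for the call split$(A,Y,b)$ is a pair $(t,B)$ such that $B\subseteq A$, the term $t$ fits every member of $B$, and $t$ has at most $b$ variables outside $Y$. We call these variables *free* and name them differently from $y_1,\ldots,y_k$. The *rank* of the task is

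$$\varphi=|Y|+2\cdot(\text{number of free variables of }t).$$

*Claim.* If $j\ge0$ is an integer and $2k\ln|A|<j+1$, then $B$ is covered by at most $\binom{j+\varphi}{\varphi}$ instances of $t$ output during the call.

We use induction on $j+\varphi$. Let $u$ and $A'$ have their values after the loop. If $u$ has no hole and $t=u$, one output suffices. Otherwise we shall write $B=B_1\cup B_2$ so that

- $B_1$ is empty, or $(t,B_1)$ is a task for an S-call;
- $B_2$ is empty, or $(t',B_2)$ is a task of smaller rank for the present call or an M-call, where $t'$ is an instance of $t$.

Here $B_1$ must be empty if $j=0$, and $B_2$ must be empty if $\varphi=0$. The claim then follows from Pascal's rule.

For $r\in B$, let $\theta_r$ witness that $t$ fits $r$. The following step is used twice.

*Elimination.* Suppose that $x\theta_r=w\theta_r$ for all $r\in B\cap A'$. Here $x$ is a variable, $w\ne x$ is a term, and all variables involved are marked or occur in $t$. Put $B_1=B\setminus A'$, which goes to (S1), and $B_2=B\cap A'$. If $x$ occurs in $w$, then $B_2$ is empty. Otherwise $t'=t[x:=w]$ fits every member of $B_2$ and does not contain $x$. This is a task of smaller rank, for the present call if $x$ is free, and for the call (M1) that removes $x$ if $x$ is marked.

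Let $p$ be the first position of $u$ that holds a hole or a label different from that of $t$. All earlier labels agree, so $p$ is a position of $t$. The loop has visited $p$. At that moment $t$ could be obtained from $u$ by filling holes, so $B\subseteq A_p$. There are six cases.

i) *$u$ has a marked variable $y$ at $p$.* Eliminate with the equation $y=t|p$.

ii) *$u$ and $t$ have different function symbols at $p$.* Then $B\cap A'=\emptyset$, and all of $B$ goes to (S1).

iii) *$u$ has a hole and $t$ a function symbol at $p$.* Then $p=q$ and $A_p=A'$, so all of $B$ goes to one call (S2).

In the remaining cases $t$ has a variable $x$ at $p$, and $u$ has a function symbol or a hole there. If $u|p$ contains a hole, then $p$ is a prefix of $q$. This is because the positions at or below $p$ form an interval of the order, and no hole precedes $p$.

iv) *$u|p$ contains no hole.* Eliminate with the equation $x=u|p$.

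v) *$u|p$ contains a hole and $x$ is marked.* All of $B$ goes to the call (S3) for $x$ and $p$.

vi) *$u|p$ contains a hole and $x$ is free.* Then $b>0$. Let $p'$ be the first position on the path from $p$ to $q$, ends included, that is a fork or equals $q$. From $p$ to $p'$ the path enters only last children, so every hole of $u|p$ lies at or below $p'$. Obtain $w$ from $u|p$ by replacing the subterm at $p'$ with $y_b$. All variables of $w$ lie in $Y\cup\{y_b\}$.

Attach $y_b$ to $p'$ and extend $\theta_r$ accordingly. For $r\in B\cap A'$ we have $x\theta_r=r|p=w\theta_r$. Hence $(t[x:=w],\,B\cap A')$ is a task for a call (M2). It has one more marked variable and one fewer free variable, so its rank is $\varphi-1$. The set $B\setminus A'$ goes to (S1).

This proves the claim. For the initial call, take $B$ to be the members of $S$ covered by $t$. Then $j=L$ and $\varphi\le2k$, and

$$\binom{L+2k}{2k}\le\big(e(1+\ln m)\big)^{2k}.$$

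q.e.d.

We return to Frandsen's model. His routine example$(2h)$ draws from the unknown distribution $D$, conditioned on a set of short objects that has probability at least $1-1/(2h)$. Let $l$ bound the size of these objects. In his model $l$ is polynomial in $h$. A *classified example* is such an object together with the information whether it belongs to the concept. This is the only use we make of the oracle.

**Theorem 3:** Fix $0<\gamma\le1$. There are algorithms that, given $h>1$ and classified examples of a concept in $C(d,k)$, output a finite set of unit clauses whose error under $D$ is at most $1/h$ with probability at least $1-1/h$. The following bounds hold on every run, with constants depending only on $\gamma$.

i) A pupil who knows neither $d$ nor $k$ uses $(2k)^{O(k)}(dh)^{1+\gamma}$ examples and $(2k)^{O(k)}(dhl)^{O(1)}$ steps.

ii) A pupil who knows $k$ but not $d$ uses $O\big((dkh)^{1+\gamma}\big)$ examples and $(2k)^{O(k^2)}(dhl)^{O(1)}$ steps. Every clause in the output has at most $k$ variables.

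**Proof:** For i) we use the following algorithm, in which $c$ is a sufficiently large absolute constant.

**Algorithm 2:**

```
begin
    for m = 4, 8, 16, ... do
        draw m classified examples
        for each j ≥ 1 with j^j ≤ m do
            run Algorithm 1 on the positive examples, with j in place of k
            keep the listed atoms that cover no negative example
            try to cover the positive examples greedily by these atoms
            if this succeeds with n atoms and c·h·(n+1)·j·(ln m)^2 ≤ m
                then output these atoms and halt
end
```

*Correctness.* By [4], after $O(\varepsilon^{-1}(V\log(1/\varepsilon)+\log(1/\delta)))$ examples, with probability at least $1-\delta$, every consistent member of a class of VC dimension $V$ has error at most $\varepsilon$. Apply this to $C(n+1,j)$ with $\varepsilon=1/(2h)$ and $\delta=1/(hm^3)$. The halting condition implies $h,j,n+1\le m$, so by Theorem 1 it guarantees enough examples.

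Summing over $n$, $j$ and $m$ bounds the failure probability by $\sum_m m^2/(hm^3)\le1/h$. Passing from the conditioned distribution to $D$ adds at most $1/(2h)$ to the error.

*Cost of i).* Put $T(m)=(e(1+\ln m))^{2k+3}$ and $\eta=\gamma/4$. The inequality $x^K\le K!\,e^x$, with $x=\eta(1+\ln m)$ and $K=2k+3$, gives

$$T(m)\le(2k)^{O(k)}m^\eta.\tag{3}$$

Instances of the target's clauses cover no negative example. For $j=k$, Theorem 2 therefore provides a cover by at most $d(e(1+\ln m))^{2k}$ of the atoms kept. Greedy covering loses a factor of at most $1+\ln m$, so

$$(n+1)(\ln m)^2\le2d\,T(m).\tag{4}$$

By (3) and (4), the algorithm has halted once $m^{1-\eta}\ge(2k)^{O(k)}dh$. This gives the number of examples. Since $j^j\le m$, each round takes $(ml)^{O(1)}$ steps, which gives the time.

*Cost of ii).* Use only $j=k$, and use it in every round. If $T(m)\le m^{2\eta}$, proceed as before. Otherwise replace Algorithm 1 by the lists of Lemma 1 for all nonempty sets of at most $2k+1$ positive examples, discarding terms with more than $k$ variables. By Lemma 2, these lists contain a cover by at most $d$ instances of the target's clauses. The correctness argument is unchanged.

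In both kinds of round, $(n+1)(\ln m)^2=O(dm^{2\eta})$. The algorithm therefore halts with $m^{1-2\eta}=O(dkh)$, and $1/(1-2\eta)\le1+\gamma$.

A round of the first kind takes $(2k)^{O(k)}(ml)^{O(1)}$ steps. In a round of the second kind, (3) forces $m\le(2k)^{O(k)}$. Its cost $m^{O(k)}l^{O(1)}$ is then at most $(2k)^{O(k^2)}l^{O(1)}$. q.e.d.

To sum up, one algorithm learns the unit clause concepts with $k$ variables per clause, for every $k$. It is not told $k$, it asks no question about a non-ground formula, and the degree of its running time is the same for all $k$.

## 4. Further work

The dependence of the running time on $k$ is unlikely to be polynomial. A DNF formula with $d$ terms over $k$ Boolean variables is a member of $C(d,k)$, restricted to atoms with arguments 0 and 1. Daniely and Shalev-Shwartz [8] exclude polynomial learning of DNF under an assumption about random satisfiability. We do not know whether $(2k)^{O(k)}$ can be lowered to $2^{O(k)}$, or whether the time of Theorem 3 i) can be combined with the sample size of Theorem 3 ii).

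Theorem 1 leaves a factor $\log d$ open for $k\le3$. It also leaves open the constant in $V(1,k)=\Theta(k)$.
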